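# Adaptive Differentially Private Empirical Risk Minimization at Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a gradient perturbation method for private non-convex empirical risk minimization that selects its noise level during the run and thresholds each noisy gradient. Under the assumptions of Wu et al. (2021), it finds a point with $\|\nabla F\|_4^2=\widetilde O(1/(n\varepsilon))$, where the dimension enters only through a logarithm. Up to logarithms, this implies the best utility that their theorem gives for any schedule, and no private algorithm has a better dimension-free rate. The method works with AdaGrad-Norm stepsizes and unknown smoothness, which answers their question about updating the noise on the fly. Adding variance reduction, we bound every $\ell_q$ norm of the gradient, $2\le q\le\infty$. We show that these bounds are optimal up to logarithms for gradient perturbation methods in high dimension. The dimension-free exponent is $1-2/q$ for $q\le4$ and $(2q-4)/(3q-4)$ for $q\ge4$.

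## 1 Introduction

Models trained on sensitive data often have far more parameters than training examples. Differential privacy (DP) limits what such a model reveals about any one example, but the known utility guarantees for general non-convex losses deteriorate polynomially with the number of parameters.

Specifically, given a dataset $\{x_i\}_{i=1}^n$, consider the empirical risk minimization (ERM) problem
$$\min_{\theta\in\mathbb R^d}F(\theta):=\frac1n\sum_{i=1}^nf(\theta;x_i),$$
where each loss is $G$-Lipschitz and $L$-smooth, and $F(\theta_0)-\inf F\le D_F$. The ADP-SGD method of Wu et al. (2021) fixes stepsizes $\eta_t$ in advance and adds noise of variance proportional to $1/\eta_t$. Their main result (Theorem 4.2, in the form derived in their appendix) then reads
$$\min_t\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{D_F+\frac12LG^2\sum_t\eta_t^2}{\sum_t\eta_t}+\frac{128\,dLG^2B_\delta}{n^2\varepsilon^2}\sum_t\eta_t,\tag{1}$$
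where $B_\delta$ is logarithmic. For every schedule, the right side is at least of order $G\sqrt{dLD_F}/(n\varepsilon)$. Variance reduction later improved the gradient norm from $(\sqrt d/(n\varepsilon))^{1/2}$ to $(\sqrt d/(n\varepsilon))^{2/3}$ (Arora et al., 2023; Tran and Cutkosky, 2022; Murata and Suzuki, 2023).

These bounds are vacuous once $d\ge(n\varepsilon)^2$, and for the Euclidean norm this is unavoidable. The obstruction, however, is a gradient spread over many coordinates that are each too small to detect privately. It does not explain why an algorithm should leave large coordinates behind. We therefore ask *how stationary a private solution can be made, whatever the dimension*.

Suppose that $\nabla F$ has $s$ coordinates of size $\tau$. Noise somewhat below $\tau$ exposes them at a privacy cost of about $(n\tau)^{-2}$, and a step along them lowers $F$ by about $s\tau^2$. The cost per unit of progress is $1/(n^2s\tau^4)=1/(n^2\|\nabla F\|_4^4)$, which does not involve $d$. To realize this rate, the noise has to follow $\tau$, which changes during the run.

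**Contribution.** Write $\zeta=\sqrt{8\log(1/\delta)}/(n\varepsilon)$.

- We introduce thresholded ADP gradient descent (TADP-GD) and prove that it attains
$$\|\nabla F(\hat\theta)\|_4^2=\widetilde O\big(G\sqrt{LD_F}\,\zeta\big)$$
(Theorem 4.2 and Proposition 5.1). No sparsity is assumed. Since $\|v\|^2\le\sqrt d\,\|v\|_4^2$, this implies the best case of (1) up to logarithms. With AdaGrad-Norm stepsizes, the method needs neither $L$, $D_F$, nor a horizon (Proposition 5.2).

- With variance reduction, and for $G=L=D_F=1$, we obtain $\|\nabla F(\hat\theta)\|_q=\widetilde O(R_q(d,\zeta))$ for any given $q\in[2,\infty]$ (Theorem 5.4). Here
$$R_q(d,\zeta)=\min\Big\{(d^{1/q}\zeta)^{2/3},\ d^{(1/q-1/4)_+}\zeta^{1/2},\ \zeta^{\nu(q)}\Big\},\qquad \nu(q)=\begin{cases}1-\frac2q,&q\le4,\\[2pt] \frac{2q-4}{3q-4},&q\ge4.\end{cases}\tag{2}$$

- We prove matching lower bounds up to logarithms. For $q\le4$ and $d\gtrsim\zeta^{-2}$, they hold for all private algorithms (Theorem 6.1). For every $q$ and $d\gtrsim\zeta^{-2/3}$, they hold for all gradient perturbation methods with polynomially many queries (Theorem 6.2).

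The table compares the rates. In the first two rows, the entries for $q>2$ are what the published theorems imply.

| | $\ell_2$ | $\ell_4$ | $\ell_\infty$ |
|---|---|---|---|
| Wu et al. (2021) | $d^{1/4}\zeta^{1/2}$ | $d^{1/4}\zeta^{1/2}$ | $d^{1/4}\zeta^{1/2}$ |
| Arora et al. (2023) | $d^{1/3}\zeta^{2/3}$ | $d^{1/3}\zeta^{2/3}$ | $d^{1/3}\zeta^{2/3}$ |
| This paper | $d^{1/3}\zeta^{2/3}$ | $\min\{d^{1/6}\zeta^{2/3},\zeta^{1/2}\}$ | $\zeta^{2/3}$ |

At $q=2$ we recover the exponent $2/3$ and do not improve it.

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm and set $\nu(\infty)=2/3$. The notation $\widetilde O$ hides logarithms of the problem parameters, including $d$, and "dimension-free" allows such factors. The letters $c,C$ denote positive absolute constants. The map $\mathcal H_\lambda$ sets to zero every coordinate of magnitude less than $\lambda$.

## 2 Preliminaries

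We use the following assumptions on the loss.

**Assumption 2.1.** For every $x$, the gradient $\nabla f(\cdot;x)$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2.2.** For every $x$ and $\theta$, $\|\nabla f(\theta;x)\|\le G$.

**Definition 2.1 ($(\varepsilon,\delta)$-DP).** A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Our noise levels depend on earlier outputs, so we need a composition rule that permits this. The next lemma combines the Rényi filter of Feldman and Zrnic (2021) with the conversion bound of Bun and Steinke (2016).

**Lemma 2.1 (Fully Adaptive Composition).** Consider a bounded number of releases $h_j(\mathcal D)+\mathcal N(0,s_j^2I)$, where $h_j$ has $\ell_2$-sensitivity at most $\Delta_j$. The triples $(h_j,\Delta_j,s_j)$ and the decision to stop may depend on earlier releases. Call $\Delta_j^2/(2s_j^2)$ the *cost* of release $j$. If the total cost is at most $\rho$ for every possible sequence of outputs, then the sequence is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

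For the upper bounds we assume $\varepsilon\le1$, $\delta\le1/e$ and $\zeta\le1/2$, and we set $\rho=\varepsilon^2/(8\log(1/\delta))$. Then $\zeta=1/(n\sqrt\rho)$, and total cost $\rho$ gives $(\varepsilon,\delta)$-DP.

## 3 The TADP-GD algorithm

At each iterate, the algorithm tries decreasing noise levels until it sees a step large enough to justify the privacy spent on it. For a failure probability $\beta\in(0,1)$, put
$$K=\lceil\log_2(1/\zeta)\rceil,\qquad N=4^K+1,\qquad\Lambda=2\sqrt{\log(4dN^2/\beta)},\qquad\sigma_k=2^{k+2}G\zeta .$$

**Definition 3.1 (Thresholded Gaussian Mechanism).** The level-$k$ mechanism is
$$\mathcal M_k(\theta)=\mathcal H_{2\Lambda\sigma_k}\big(\nabla F(\theta)+\sigma_kZ\big),$$
with a fresh $Z\sim\mathcal N(0,I)$ at each call.

**Algorithm 1 (TADP-GD).** The input is $\theta_0$, $b_0>0$ and a stepsize rule. Let $\psi(x)=1/\log(ex/b_0^2)$. For $t=0,1,\dots$:

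1. For $k=K-1,\dots,0$, draw $g=\mathcal M_k(\theta_t)$. Stop at the first draw that satisfies
$$4^{-k}\le\psi(b_t^2)-\psi(b_t^2+\|g\|^2),\tag{3}$$
and accept it as $g_t$.
2. If no draw is accepted, set $T=t$ and return $\hat\theta=\theta_T$.
3. Otherwise set $b_{t+1}^2=b_t^2+\|g_t\|^2$ and $\theta_{t+1}=\theta_t-\eta_tg_t$.

The stepsize $\eta_t>0$ may be any function of the vectors released so far.

## 4 Theoretical results for TADP-GD

This section gives the privacy and utility guarantees. Both hold for every stepsize rule, and both are proved in Appendix A.

**Theorem 4.1 (Privacy Guarantee).** Under Assumption 2.2, the full transcript of Algorithm 1 is $(\varepsilon,\delta)$-DP. Moreover, $T\le\min\{4^K,\ b_T^2/(8Gb_0\zeta)\}$.

**Theorem 4.2 (Convergence for TADP-GD).** Suppose Assumption 2.2 holds, and let $\bar b^2=b_T^2+4\|\nabla F(\hat\theta)\|^2$. With probability at least $1-\beta$,
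$$\|\nabla F(\hat\theta)\|_4^2\le38\Lambda\sqrt K\,G\zeta\;\bar b\,\log(e\bar b^2/b_0^2).\tag{4}$$
If Assumption 2.1 also holds, then on the same event, for all $t<T$,
$$F(\theta_{t+1})\le F(\theta_t)-\tfrac12\eta_t(1-L\eta_t)\|g_t\|^2.\tag{5}$$

Since $\|\nabla F\|\le G$ and $\beta$ enters only through a logarithm, taking $\beta$ small also gives bounds in expectation.

**Remark 4.1 (The relationship between the noise and $b_t$).** ADP-SGD gives step $t$ a share of the budget proportional to $\eta_t$. Rule (3) instead allows a share of about $(b_{t+1}^2-b_t^2)/b_{t+1}^2$, the relative growth of the AdaGrad accumulator, up to logarithms. The noise can therefore vary even when the stepsize is constant.

## 5 Examples for TADP-GD

We now bound $b_T$ for two stepsize rules and then add variance reduction. Assumptions 2.1 and 2.2 hold throughout, and the proofs are in Appendix B.

### 5.1 Example 1: TADP-GD with constant stepsizes

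**Proposition 5.1.** Let $\eta_t=1/(2L)$ and $b_0=\sqrt{LD_F}$. With probability at least $1-\beta$, we have $T\le2\sqrt{LD_F}/(G\zeta)$ and
$$\|\nabla F(\hat\theta)\|_4^2\le601\,\Lambda\sqrt K\;G\sqrt{LD_F}\;\zeta .$$

In particular, for all $\tau>0$ at once, only $\widetilde O(G^2LD_F\zeta^2/\tau^4)$ coordinates of the gradient exceed $\tau$ in magnitude.

### 5.2 Example 2: TADP-GD with adaptive stepsizes

**Proposition 5.2.** Let $b_0=G$ and $\eta_t=\eta/b_{t+1}$ for any $\eta>0$. Put
$$W=2G+4D_F/\eta+4L\eta\log_+(4L\eta/G).$$
With probability at least $1-\beta$, we have $b_T\le W$ and
$$\|\nabla F(\hat\theta)\|_4^2\le85\,\Lambda\sqrt K\;G\zeta\,W\log(5eW^2/G^2).$$

Here the stepsize, the noise and the stopping time are all chosen on the fly, under a privacy budget fixed beforehand.

### 5.3 Example 3: TADP-GD with variance reduction

When $L$ and $D_F$ are known, one running gradient estimate can replace the noisiest levels. Let $\kappa=1+8LD_F/G^2$ and $\xi=\sqrt\kappa\,\zeta$, and assume $\xi\le1$.

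**Algorithm 2.** The input is $\theta_0$ and $a\in[G\xi,G]$. Let $\sigma_*=\sigma_0\sqrt{\kappa G/a}$, and let $K_*$ be the least $k\ge0$ with $\sigma_k\ge\sigma_*$. For $t=0,1,\dots$:

1. Let $w_0=1$, and $w_t=\min\{1,\|g_{t-1}\|/(2G)\}$ for $t\ge1$. With a fresh $Z_t\sim\mathcal N(0,I)$, release
$$v_t=\nabla F(\theta_t)+(1-w_t)\big(v_{t-1}-\nabla F(\theta_{t-1})\big)+\sigma_*\sqrt{w_t}\,Z_t .$$
2. Accept $g_t=\mathcal H_{2\Lambda\sigma_*}(v_t)$ if its norm is at least $a$. Otherwise, for $k=K_*-1,\dots,0$, draw $g=\mathcal M_k(\theta_t)$, and stop to accept the first draw with $\|g\|^2\ge4^{-k}\kappa G^2$.
3. If nothing is accepted, or if $\sum_{s\le t}\|g_s\|^2>8LD_F$, return $\hat\theta=\theta_t$. Otherwise set $\theta_{t+1}=\theta_t-g_t/(2L)$.

**Proposition 5.3.** Algorithm 2 makes at most $4^K$ updates, and its transcript is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, we have $\nabla F(\hat\theta)=u+u'$, where
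$$\|u\|\le\tfrac32a,\qquad\|u'\|_\infty\le12\Lambda G\xi\sqrt{G/a},\qquad\|u'\|_4^2\le38\Lambda\sqrt K\,G^2\xi .$$

Choosing $a$ to suit the norm gives the general rate.

**Theorem 5.4 (Utility in every $\ell_q$ norm).** For each $q\in[2,\infty]$, one of Algorithms 1 and 2, with parameters chosen independently of the data, satisfies
$$\|\nabla F(\hat\theta)\|_q=\widetilde O\big(G\,R_q(d,\xi)\big)$$
with probability at least $1-\beta$.

## 6 Lower bounds

In this section $G=L=D_F=1$ and $\theta_0=0$. We assume $\varepsilon\le1$, $n\varepsilon\ge C$ and $\delta\le n^{-1.1}$. We write $\zeta_1=1/(n\varepsilon\log n)$, which equals $\zeta$ up to logarithms. The proofs are in Appendix C.

**Theorem 6.1 (All private algorithms).** Let $q\in[2,\infty]$ and $d\ge C\zeta_1^{-2}$. There is a convex loss for which every $(\varepsilon,\delta)$-DP algorithm has $\mathbb E\|\nabla F(\hat\theta)\|_q\ge c\,\zeta_1^{1-2/q}$ on some dataset.

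Thus, for $2\le q\le4$, the dimension-free minimax rate is $\widetilde\Theta((n\varepsilon)^{-(1-2/q)})$, for convex and non-convex losses alike. For larger $q$ or smaller $d$, we match (2) within the following class.

**Definition 6.1.** A *$Q$-query gradient perturbation method* adaptively chooses at most $Q$ points and outputs the last one. At each point it sees the exact value and gradient of all $n$ losses, and it has no other access to the loss or the data. Its sequence of query points must be $(\varepsilon,\delta)$-DP for every loss satisfying Assumptions 2.1 and 2.2.

The class contains DP-SGD, ADP-SGD, Private SpiderBoost, and Algorithms 1 and 2.

**Theorem 6.2 (Gradient perturbation methods).** Let $q\in[2,\infty]$ and $d\ge C\zeta_1^{-2/3}\log(nQ)$. For every $Q$-query gradient perturbation method, there are a loss and a dataset on which, with probability at least $1/2$,
$$\|\nabla F(\hat\theta)\|_q\ge\frac{c\,R_q(d,\zeta_1)}{\sqrt{\log(nQ)}}.$$

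## 7 Related work

**Differentially private empirical risk minimization.** Beyond the Euclidean rates discussed above, Lowy et al. (2024) obtain $\widetilde O(d^{2/3}/(n\varepsilon))$ using the exponential mechanism, when a near-minimizer lies in a known set of constant diameter. Nearly dimension-free stationarity is known for sparse individual gradients (Ghazi et al., 2024) and for the Frank–Wolfe gap over polytopes (Bassily et al., 2021). Mangold et al. (2023) study private greedy coordinate descent, and Zhang and Xie (2026) restrict DP-SGD to a privately selected support. Our problem is unconstrained, and we assume nothing about the support of the gradients.

**Non-constant noise and stepsizes.** The closest algorithms to ours are those of Lee and Kifer (2018) and Menart et al. (2024). The former reduce the noise when a direction fails to make progress. The latter scale it to the gradient norm under fully adaptive composition, with worst-case rate $(\sqrt d\zeta)^{1/2}$. We scale it to the size of individual coordinates, using hard thresholding (Donoho and Johnstone, 1994). Our bound on $b_T$ follows the AdaGrad-Norm argument of Ward et al. (2019). The estimate $v_t$ is the recursive momentum of Cutkosky and Orabona (2019), and the low sensitivity of gradient differences is the idea behind the three variance-reduced methods cited in the introduction. The first entry of (2) adapts that idea to $\ell_q$ norms.

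**Lower bounds.** Theorem 6.1 is the standard reduction to fingerprinting (Bun et al., 2014; Arora et al., 2023), read in the $\ell_q$ norm. The prior in Lemma D.3, and the idea of hiding its columns among unanimous ones, are taken from Peter et al. (2024). Hidden chains are due to Carmon et al. (2020), and our switches resemble those of Arjevani et al. (2023). What produces the three regimes in (2) is our alternation between short dense links and long sparse links.

## 8 Conclusion and future work

Letting the noise follow the size of the gradient's coordinates turns the bound of Wu et al. into an optimal dimension-free bound in the $\ell_4$ norm. For gradient perturbation methods, $q=4$ is the largest exponent at which the rate $\zeta^{1-2/q}$ is attainable.

We leave open whether algorithms outside Definition 6.1 can do better for $q>4$. Our algorithms also use full gradients, and a mini-batch version with the same guarantees would be useful.

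## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

The gradient $\nabla F(\theta)$ has sensitivity $2G/n$, so a level-$k$ draw costs $2G^2/(n\sigma_k)^2=\rho4^{-k}/8$. An iteration whose last draw is at level $k$ therefore costs at most $\rho4^{-k}/6$.

Let $k_t$ be the level accepted at step $t$. By (3), for every sequence of outputs,
$$\sum_t4^{-k_t}\le\sum_t\big(\psi(b_t^2)-\psi(b_{t+1}^2)\big)\le\psi(b_0^2)=1 .$$
Hence $T\le4^K$. The accepted iterations cost at most $\rho/6$ in total, and the final iteration costs at most $\rho/6$. Lemma 2.1 gives privacy.

An accepted $g_t$ is nonzero, so $\|g_t\|\ge2\Lambda\sigma_{k_t}\ge2^{k_t+3}G\zeta$. Since $|\psi'|\le b_0^{-2}$ on $[b_0^2,\infty)$, (3) also gives $\|g_t\|\ge2^{-k_t}b_0$. Multiplying these yields $\|g_t\|^2\ge8Gb_0\zeta$, which proves the second bound on $T$. ∎

### A.2 Proof of Theorem 4.2

There are at most $N^2$ draws. All of them satisfy $\|Z\|_\infty\le\Lambda$, except with probability at most $2dN^2e^{-\Lambda^2/2}\le\beta/2$. We work on this event.

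Lemma D.1 gives $\langle\nabla F(\theta_t),g_t\rangle\ge\|g_t\|^2/2$. Together with $L$-smoothness, this proves (5).

Let $v=\nabla F(\hat\theta)$ and $B=\bar b\log(e\bar b^2/b_0^2)$, so that $\|v\|\le B$. Let $g$ be the rejected level-$k$ draw of the last iteration. Lemma D.1 gives $\|g\|\le2\|v\|$, so $b_T^2+\|g\|^2\le\bar b^2$. The function $|\psi'(x)|=1/(x\log^2(ex/b_0^2))$ is decreasing. The failure of (3) therefore implies
$$4^{-k}>\|g\|^2\,|\psi'(\bar b^2)|=\|g\|^2/B^2 .$$
By Lemma D.1 again, for $0\le k<K$,
$$\sum_{j:\,|v_j|\ge3\Lambda\sigma_k}v_j^2\le\tfrac94\,4^{-k}B^2 .$$
Finally, $\|v\|_\infty\le G<3\Lambda\sigma_K$. Lemma D.2 now gives (4). ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 5.1

By (5), step $t$ lowers $F$ by at least $\|g_t\|^2/(8L)$. Hence $b_T^2\le9LD_F$. Smoothness gives $\|\nabla F(\hat\theta)\|^2\le2L(F(\hat\theta)-\inf F)\le2LD_F$, so $\bar b^2\le17LD_F$. Substitute this into (4), using $38\sqrt{17}\log(17e)<601$. The bound on $T$ follows from Theorem 4.1. ∎

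### B.2 Proof of Proposition 5.2

Summing (5) gives
$$\sum_t\frac{\|g_t\|^2}{b_{t+1}}\le\frac{2D_F}\eta+L\eta\sum_t\frac{\|g_t\|^2}{b_{t+1}^2}.$$
We have $\|g_t\|^2/b_{t+1}\ge b_{t+1}-b_t$ and $\|g_t\|^2/b_{t+1}^2\le2\log(b_{t+1}/b_t)$. Therefore
$$b_T\le G+2D_F/\eta+2L\eta\log(b_T/G).$$
Applying $\log x\le x$ to $x=b_T/(4L\eta)$ bounds the last term by $b_T/2+2L\eta\log_+(4L\eta/G)$. Thus $b_T\le W$ and $\bar b^2\le5W^2$, and (4) gives the claim. ∎

### B.3 Proof of Proposition 5.3

Since $\kappa G/a\le\xi/\zeta^2\le4^K$, we have $K_*\le K$. For $k<K_*$ we have $4^{-k}\kappa G^2>aG\ge a^2$. Every accepted vector thus has norm at least $a$, and the number of updates is at most $8LD_F/a^2\le\zeta^{-2}\le4^K$.

*Step One: privacy.* Over the completed updates that use some $\mathcal M_k$, the accepted levels satisfy $\sum4^{-k_t}\le8LD_F/(\kappa G^2)\le1$. As in A.1, all calls to the mechanisms $\mathcal M_k$ together cost at most $\rho/3$.

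Given the past, $v_t$ is a Gaussian release of the average of the vectors
$$w_t\nabla f(\theta_t;x_i)+(1-w_t)\big(\nabla f(\theta_t;x_i)-\nabla f(\theta_{t-1};x_i)\big),$$
shifted by a known vector. Each of them has norm at most $w_tG+(1-w_t)\|g_{t-1}\|/2\le2w_tG$. The release therefore costs
$$\frac{(4w_tG/n)^2}{2\sigma_*^2w_t}=\frac{\rho\,a\,w_t}{2\kappa G}.$$
Using $\|g_t\|\le\|g_t\|^2/a$, we obtain $\sum_tw_t\le1+(\kappa-1)G/(2a)\le\kappa G/a$. These releases thus cost at most $\rho/2$ in total, and Lemma 2.1 applies.

*Step Two: accuracy of $v_t$.* Fix a coordinate, and let $e_t$ be that coordinate of $(v_t-\nabla F(\theta_t))/\sigma_*$. Set $e_{-1}=0$, and freeze $e_t$ by taking $w_t=0$ after the algorithm stops. Given the past, $e_t\sim\mathcal N((1-w_t)e_{t-1},w_t)$. For $V_t=\exp(e_t^2/4)\ge1$ and $w=w_t$, Gaussian integration gives
$$\mathbb E[V_t\mid\text{past}]=(1-w/2)^{-1/2}\,V_{t-1}^{(1-w)^2/(1-w/2)}\le(\sqrt2)^{w}V_{t-1}^{1-w}\le\sqrt2\,w+(1-w)V_{t-1}\le V_{t-1}+1 .$$
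Here we used $2^{-w}\le1-w/2$ and the weighted AM–GM inequality. Hence $\mathbb EV_t\le2N$ for $t<N$.

By Markov's inequality, $\|v_t-\nabla F(\theta_t)\|_\infty\le\Lambda\sigma_*$ for all $t$, except with probability at most $2dN^2e^{-\Lambda^2/4}=\beta/2$. We intersect this event with the one in A.2.

*Step Three: utility.* By Lemma D.1 and smoothness, a step along any accepted $g_t$ lowers $F$ by at least $\|g_t\|^2/(8L)$. So $\sum_{s\le t}\|g_s\|^2$ never exceeds $8LD_F$, and the algorithm stops because nothing is accepted.

Let $u$ keep the coordinates of $\nabla F(\hat\theta)$ of magnitude at least $3\Lambda\sigma_*=12\Lambda G\xi\sqrt{G/a}$, and let $u'$ keep the rest. Lemma D.1, applied to the last $v_t$, gives $\|u\|\le3a/2$. Applied to the rejected draws, it shows that $u'$ satisfies the hypotheses of Lemma D.2 with $B=\sqrt\kappa\,G$ and $K'=K_*$. This bounds $\|u'\|_4$. ∎

### B.4 Proof of Theorem 5.4

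It suffices to attain each entry of (2). Proposition 5.1 gives $\|v\|_4=\widetilde O(G\sqrt\xi)$ for $v=\nabla F(\hat\theta)$. The inequality $\|v\|_q\le d^{(1/q-1/4)_+}\|v\|_4$ then gives the second entry. For $q\le4$, the interpolation inequality $\|v\|_q\le\|v\|^{4/q-1}\|v\|_4^{2-4/q}$ gives the third.

The first entry is trivial if $d^{1/q}\xi>1$. Otherwise run Algorithm 2 with $a=G(d^{1/q}\xi)^{2/3}$. Then $\|u\|_q\le3a/2$ and $\|u'\|_q\le d^{1/q}\|u'\|_\infty\le12\Lambda a$.

For the third entry with $q>4$, run Algorithm 2 with $a=G\xi^\nu$, where $\nu=\nu(q)$. Then $\|u\|_q\le3a/2$ and
$$\|u'\|_q\le\|u'\|_4^{4/q}\|u'\|_\infty^{1-4/q}=\widetilde O\big(G\xi^{\,1-2/q-\nu(1/2-2/q)}\big)=\widetilde O(G\xi^\nu).\qquad∎$$

## C Proofs for Section 6

The symbols introduced in this appendix are local to it. In any dimension, let $H$ be the Huber function with $H(0)=0$ and $\nabla H(w)=w/\max\{1,\|w\|/2\}$. The terms *random column* and *unanimous*, and the quantities $\omega\ge1/5$ and $o_n\to0$, are defined in Lemma D.3.

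### C.1 Proof of Theorem 6.1

Let $s=\lfloor1600\zeta_1^{-2}\rfloor+1\le d$. For $x\in\{\pm1\}^s$, set
$$f(\theta;x)=\tfrac13\big(H(\theta)-\langle x,\theta_{1:s}\rangle/\sqrt s\big).$$
This loss is convex, $1$-Lipschitz and $1$-smooth, and $F(0)-\inf F\le1/6$.

Let the dataset consist of $s$ independent random columns of height $n$, with mean row $\bar x$. Let $h$ be $\sqrt s\,\nabla H(\hat\theta)_{1:s}$ clipped to $[-1,1]^s$. Then $\|h-\bar x\|_1\le3s^{3/2-1/q}\|\nabla F(\hat\theta)\|_q$.

Suppose $\mathbb E\|\nabla F(\hat\theta)\|_q\le s^{1/q-1/2}/30$. Then the statistic $Y$ of Lemma D.3 satisfies $\mathbb EY\ge\omega s-\mathbb E\|h-\bar x\|_1\ge s/10$. Once $o_n\le1/20$, that lemma forces $\sqrt s\le40/\zeta_1$, a contradiction. ∎

### C.2 Proof of Theorem 6.2

The instance has $M$ stages. In each stage, a few records point to a short dense vector $u_j$. Reaching $u_j$ exposes a low-dimensional vector $v_j$, and reaching $v_j$ starts the next stage.

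*Step One: parameters.* Let $s_0=\min\{d,\zeta_1^{-2}\}$ if $q\le4$, and $s_0=\min\{d,\zeta_1^{-2q/(3q-4)}\}$ if $q>4$. Put
$$\gamma=\sqrt{s_0}\,\zeta_1\le1,\qquad r_0=\max\{s_0^{1/q-1/2},\sqrt\gamma\}\le1,\qquad p_0=(\gamma^2/r_0)^{1/3}.$$
Then $\zeta_1^{2/3}\le p_0\le r_0$ and $p_0r_0=(\gamma r_0)^{2/3}\ge\zeta_1^{2/3}$. Substituting each possible value of $s_0$ gives
$$p_0r_0\ge p_0s_0^{1/q-1/2}=\min\big\{(s_0^{1/q}\zeta_1)^{2/3},\ s_0^{1/q-1/4}\zeta_1^{1/2}\big\}\ge R_q(d,\zeta_1).\tag{6}$$

For absolute constants $c_0\le1/2$ and $C_0$ fixed below, define
$$m=\lfloor c_0np_0\rfloor,\quad p=\frac mn,\quad r=\frac{r_0}2,\quad\lambda=pr,\quad M=\lfloor1/\lambda\rfloor,$$
$$k=\lceil C_0\log(nQ)\rceil,\qquad s=\max\{k,\lceil s_0/2\rceil\}.$$
We have $np_0\ge n^{1/3}/\log^{2/3}n$. So, if the constant $C$ in the hypotheses is large enough,
$$c_0p_0/2\le p\le r\le1/2,\qquad M\le n,\qquad s+Mk\le d .$$
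Write $\theta=(z,y_1,\dots,y_M)$ with $z\in\mathbb R^s$ and $y_j\in\mathbb R^k$. The loss ignores any remaining coordinates.

*Step Two: the instance.* A record is a tuple $x=(x^1,\dots,x^M)$ of vectors in $[-1,1]^s$. The last $n-m$ records are zero. In the first $m$ records, each column $(j,l)$ is independently *free* with probability $1/200$ and *pinned* otherwise.

- A free column is a random column of height $m$, and we set $u_{jl}=0$.
- A pinned column repeats one uniform sign, and $u_{jl}$ is that sign divided by $\sqrt s$.

Let $\bar u_j=\sum_{i\le m}x_i^j/(m\sqrt s)$. Draw each $v_j$ independently and uniformly from $\{\pm k^{-1/2}\}^k$.

Fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $\chi'<0$ on $(1,2)$. Let
$$\phi(t)=\int_0^t\chi(|\tau|)\,d\tau,\qquad P(y)=\int_0^{\|y\|}\min\{(\tau-1)_+,1\}\,d\tau .$$
With $w=z/r$, $\Delta_0=0$ and $\Delta_j=\|y_j-v_j\|$, define
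$$S_j=\chi(10\Delta_{j-1})\,\chi\Big(1+\sum_{j'\ge j}\chi(5\Delta_{j'})\Big),\qquad\Gamma_j=\chi(5\|w-u_j\|),$$
$$W_j=\chi(1+5\Delta_j^2),\qquad\Phi_j=\chi(1+\Delta_j^2/16).$$
The loss is
$$f(\theta;x)=\lambda\Big[H(w)+A\sum_j\big(P(y_j)-W_j\big)-\sum_jS_j\Gamma_j\Phi_j\Big]-\sum_jS_j\,\phi\big(\langle x^j,z\rangle/\sqrt s\big),$$
where $A\ge1$ is an absolute constant chosen in Step Three.

We check the assumptions. If $S_j>0$, then $\chi(5\Delta_{j-1})=1$, so all earlier switches vanish. Hence at most one $S_j$ is nonzero at any point. Where $S_j=0$, its derivatives vanish too, because $\chi$ is flat on its zero set.

Where $S_j>0$, the inner sum $\Sigma$ in its definition is below $1$. A nonnegative function with bounded second derivative satisfies $\chi'^2\le C\chi$, so $\|\nabla\Sigma\|^2\le C\Sigma\le C$. Also, $\nabla^2\Sigma$ is block diagonal and bounded. Thus $S_j$ has bounded gradient and Hessian.

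Since $\lambda/r\le\lambda/r^2\le1$ and $\lambda\sqrt M\le1$, the loss is $C$-Lipschitz and $C$-smooth. Since $\lambda M\le1$, we also have $F(0)-\inf F\le C$. Dividing $f$ by an absolute constant gives $G=L=D_F=1$, and we ignore this factor below.

*Step Three: small gradients occur only at the end.* Suppose $\|\bar u_j-u_j\|\le0.1$ for all $j$. We claim that, for an absolute constant $c_1>0$,
$$\|\nabla_zF\|<p/10\quad\text{and}\quad\max_j\|\nabla_{y_j}F\|<c_1\lambda\tag{7}$$
together imply $\Delta_M<0.1$.

Let $\partial_j$ denote the derivative in $y_j$ along $(y_j-v_j)/\Delta_j$. The quantities $-\partial_jW_j$ and $-\partial_j\Phi_j$ are nonnegative. So is $\partial_jP$, because $P$ is convex and minimized at $v_j$. If $\Delta_j\ge3$, then $\|y_j\|\ge2$ and $\partial_jP\ge(\|y_j\|-1)/(\|y_j\|+1)\ge1/3$. Choose $c_1\le1/3$ such that $-\partial_jW_j\ge c_1$ for $\Delta_j\in[0.1,0.4]$ and $-\partial_j\Phi_j\ge c_1$ for $\Delta_j\in[0.4,3]$.

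Assume (7). If $\|w\|\ge2$, then every $\Gamma_j$ vanishes nearby and $\|\nabla_zF\|\ge2p-p$, contrary to (7). So $\|w\|<2$. Then $\phi$ acts as the identity, and the data-dependent part of $F$ equals $-\lambda\sum_jS_j\langle\bar u_j,w\rangle$.

The terms of $F$ that contain a switch therefore have $y$-gradient of norm at most $C_1\lambda$, with $C_1$ independent of $A$. Take $A=1+C_1/c_1$. If some $\Delta_j$ lay in $[0.1,0.4]$, we would have $\partial_jF\ge(Ac_1-C_1)\lambda=c_1\lambda$. So none does.

Suppose now that $\Delta_M>0.4$, and let $j\le M$ be the largest index with $\Delta_{j-1}<0.1$. Then $\Delta_{j'}>0.4$ for all $j'\ge j$, so $S_j=1$ in a neighborhood of $\theta$. Consequently,
$$\nabla_zF=p\,(w-\bar u_j-\Phi_j\nabla_w\Gamma_j).$$
The component of this vector along $w-u_j$ is at least $p(\|w-u_j\|-0.1)$. Hence $\|w-u_j\|<0.2$ and $\Gamma_j=1$. It follows that $\partial_jF\ge\lambda(\partial_jP-\partial_j\Phi_j)\ge c_1\lambda$, contradicting (7). This proves the claim.

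*Step Four: the stages are visited in order.* Say that a point *hits* $u_j$ if $\|w-u_j\|<1/2$, and *hits* $v_j$ if $\Delta_j<1/2$.

For a fixed point, each coordinate independently satisfies $|w_l-u_{jl}|\ge s^{-1/2}$ with probability at least $0.49$. A hit requires fewer than $s/4$ such coordinates. By Hoeffding's inequality, a fixed point hits $u_j$ with probability at most $e^{-k/10}$. The same argument applies to $v_j$.

We use the following coupling. If two instances give the same answers outside a set $B$, then runs with the same coins make the same queries up to and including the first query in $B$. For each $j$, consider four events.

**(E1)** *At most $s/100$ columns of stage $j$ are free.* This fails with probability at most $e^{-ck}$, and it implies $\|\bar u_j-u_j\|\le0.1$.

**(E2)** *The first query that hits $u_j$ or $v_j$, if there is one, does not hit $v_j$.* Compare with the instance obtained by deleting $S_j\Gamma_j\Phi_j$ and replacing $\Delta_j$ by $1$ elsewhere. It is independent of $v_j$, and it gives the same answers at points that hit neither vector. So (E2) fails with probability at most $Qe^{-k/10}$.

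**(E3)** *If $j\ge2$, the first query that hits $v_{j-1}$ or $u_j$, if there is one, does not hit $u_j$.* Compare with the instance obtained by deleting both terms that contain $S_j$. Its answers are independent of $u_j$, and they are unchanged at points that do not hit $v_{j-1}$. The same bound follows.

For the last event, let $h_j$ be the sign vector of $w$ at the first query that hits $u_j$, with $h_j=0$ if there is none. Let $I_j$ be the set of unanimous columns of stage $j$, and set
$$Y_j=\sum_{l\in I_j,\ l\text{ free}}h_{jl}\,x^j_{1l},\qquad\pi=\frac{\omega}{199+\omega}\ge10^{-3}.$$

**(E4)** *$Y_j\ge\pi\sum_{l\in I_j}h_{jl}x^j_{1l}-\pi s/10$.* Condition on the dataset, the coins, all $v_{j'}$, and all $u_{j'}$ with $j'\ne j$. Each column of $I_j$ is then free independently with probability $\pi$. The run on the instance without $S_j\Gamma_j\Phi_j$ is now fixed, and by the coupling it contains the first hit of $u_j$. Hoeffding's inequality and a union bound over its $Q$ sign vectors bound the failure probability by $Qe^{-\pi^2s/50}$.

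Choose $C_0$ so that all these events hold for all $j$, except with probability at most $\pi/100$. Assume that they hold. At a hit of $u_j$, fewer than $s/4$ pinned columns have the wrong sign, so
$$\sum_{l\in I_j}h_{jl}x^j_{1l}\ge0.99s-0.5s-0.01s=0.48s .$$
Thus $Y_j\ge\pi s/3$ if $u_j$ is hit, and $Y_j=0$ otherwise. If the output satisfies (7), it hits $v_M$ by Step Three. Applying (E2) and (E3) alternately then shows that every $u_j$ is hit.

*Step Five: privacy.* Suppose that the output satisfies (7) with probability greater than $1/2$ over the instance and the coins. Since $|Y_j|\le s$,
$$\mathbb E\sum_jY_j\ge Ms\,(0.49\,\pi/3-\pi/100)\ge\pi Ms/7 .$$

Now condition on all $u_j$ and $v_j$. This fixes the loss and the set of free columns, and those columns are independent random columns. The vectors $h_j$ are functions of the query sequence, so they are $(\varepsilon,\delta)$-DP in the rows. Lemma D.3 gives
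$$\mathbb E\sum_jY_j\le2p\sqrt{Ms}/\zeta_1+o_nMs .$$
Once $o_n\le\pi/14$, the two bounds imply $Ms\le(28/\pi)^2p^2/\zeta_1^2$. Since $Ms\ge s_0/(4pr)$,
$$\gamma^2\le4(28/\pi)^2p^3r\le2\,(28000)^2c_0^3\,\gamma^2 .$$
This is false for small enough $c_0$.

Hence, on some fixed instance, (7) fails with probability at least $1/2$. When it fails,
$$\|\nabla F\|_q\ge\min\{s^{1/q-1/2}p/10,\ k^{1/q-1/2}c_1\lambda\}\ge c\,k^{-1/2}R_q(d,\zeta_1),$$
by (6) and $s\le ks_0$. ∎

## D Technical lemmas

**Lemma D.1 (Thresholding).** Let $\|y-v\|_\infty\le\lambda$ and $g=\mathcal H_{2\lambda}(y)$. Then
$$\langle v,g\rangle\ge\tfrac12\|g\|^2,\qquad\|g\|\le2\|v\|,\qquad\sum_{j:\,|v_j|\ge3\lambda}v_j^2\le\tfrac94\|g\|^2 .$$

*Proof.* A retained coordinate satisfies $v_jy_j\ge y_j^2-\lambda|y_j|\ge y_j^2/2$. This gives the first claim, and Cauchy–Schwarz gives the second. If $|v_j|\ge3\lambda$, then coordinate $j$ is retained and $|y_j|\ge\frac23|v_j|$, which gives the third. ∎

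**Lemma D.2 (Dyadic summation).** Let $\tau_k=3\Lambda\sigma_k$ and $0\le K'\le K$. Suppose that $\|v\|\le B$, that $\|v\|_\infty<\tau_{K'}$, and that $\sum_{|v_j|\ge\tau_k}v_j^2\le\frac944^{-k}B^2$ for $0\le k<K'$. Then $\|v\|_4^2\le38\Lambda\sqrt K\,G\zeta B$.

*Proof.* The coordinates below $\tau_0$ contribute at most $\tau_0^2B^2$ to $\|v\|_4^4$. Those in $[\tau_k,2\tau_k)$ contribute at most $4\tau_k^2\cdot\frac944^{-k}B^2=9\tau_0^2B^2$. Hence $\|v\|_4^4\le10K\tau_0^2B^2$, where $\tau_0=12\Lambda G\zeta$. ∎

**Lemma D.3 (Fingerprinting; after Peter et al., 2024).** Let $n\ge32$, $m\le n$, $\varepsilon\le1$, $\delta\le n^{-1.1}$ and $\ell=\log n$. A *random column* of height $m$ is formed by drawing $\vartheta$ uniformly from $[-\ell,\ell]$ and then $m$ independent signs with mean $\mu=\tanh\vartheta$. It is *unanimous* if all its signs agree, which happens with probability $\omega\ge1/5$.

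Let $X$ have $J$ independent random columns, and let $h\in[-1,1]^J$ be $(\varepsilon,\delta)$-DP in the rows of $X$. Then $Y=\sum_{l\text{ unanimous}}h_lX_{1l}$ satisfies
$$\mathbb EY\le2\,\frac mn\,\frac{\sqrt J}{\zeta_1}+o_nJ,\qquad o_n=4n^{-0.1}\log n+2/n .$$

*Proof.* With probability at least $2/5$ we have $|\vartheta|\ge\frac12\log(2n)$. The less likely sign then has probability at most $1/(2n)$, so the column is unanimous with conditional probability at least $1/2$. Thus $\omega\ge1/5$.

Let $\varphi_l(\vartheta)=\mathbb E[h_l\mid\vartheta_l=\vartheta]$. Differentiating the likelihood gives $\varphi_l'(\vartheta)=\mathbb E[h_l\sum_i(X_{il}-\mu_l)\mid\vartheta_l=\vartheta]$. So the scores $U_i=\sum_lh_l(X_{il}-\mu_l)$ satisfy
$$\sum_i\mathbb EU_i=\frac1{2\ell}\sum_l\big(\varphi_l(\ell)-\varphi_l(-\ell)\big).$$
Let $\varphi_l^\pm$ be the mean of $h_l$ given that column $l$ is identically $\pm1$. At $\vartheta_l=\pm\ell$, the column fails to be identically $\pm1$ with probability at most $1/n$. Hence $|\varphi_l(\pm\ell)-\varphi_l^\pm|\le2/n$, and
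$$\mathbb EY=\frac\omega2\sum_l(\varphi_l^+-\varphi_l^-)\le\omega\Big(\ell\sum_i\mathbb EU_i+\frac{2J}n\Big).$$

Define $U_i'$ like $U_i$, but with $h$ computed after row $i$ is replaced by a fresh copy given the means. Then $\mathbb EU_i'=0$ and $\mathbb E|U_i'|\le\sqrt J$, and both variables are bounded by $2J$. Applying the privacy inequality to their positive and negative parts gives
$$\mathbb EU_i\le\sinh(\varepsilon)\,\mathbb E|U_i'|+4\delta J\le2\varepsilon\sqrt J+4\delta J .$$
Summing over $i$ and using $\omega\le1$ completes the proof. ∎
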